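# Near-Optimal Online Pricing of Crowdsensed Data Held in Escrow

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsensing platform holds every submitted fingerprint in escrow, but the buyer receives only those that are paid for. With $T$ workers and budget $B$, known pricing mechanisms have regret of order $T/\sqrt B$, which is optimal for general convex losses if unsold data cannot be read. We show that escrow changes this rate. We assume that fingerprints and costs are fixed in advance, and that each worker arrives once, cannot falsify data, and submits a private cost $c_t$ in sealed form. For a radio map with $K\le T/\ln T$ entries and Lipschitz losses, convex or not, we give a truthful mechanism that never exceeds the budget and has expected regret $O(\sqrt{KT}+\sum_t\min\{1,Kc_t\ln^2T/B\})$. It needs no prior information about costs, and the buyer only fits the unweighted purchased data with a random regularizer. For every collection of costs, in the worst arrival order, this regret is optimal within a factor $O(\ln^3T)$, even among mechanisms that know the costs and pay exactly those costs. The upper bound extends to all loss classes of bounded Gaussian width.**

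***Index Terms*—Data acquisition, online pricing, minimax regret, discrepancy.**

## I. Introduction

Fingerprinting localization relies on a radio map, which records the received signal strength (RSS) at each reference point. Mobile crowdsensing (MCS) builds this map from measurements sold by workers. The workers arrive one at a time, their costs are private, and their costs may be correlated with what they measure. Buying only cheap fingerprints can therefore bias the map.

Tian *et al.* [1] ask how a platform should price such fingerprints by quality, and what budget a given accuracy requires. Following Abernethy *et al.* [2], they draw random prices and correct the bias by importance weighting. The resulting regret has order $T/\sqrt B$, so average regret $\epsilon$ costs order $1/\epsilon^2$. A lower bound in [2] suggests that nothing better is possible.

However, the market of [1] has a feature that this lower bound does not cover. Workers submit their fingerprints to the platform *before* any deal, and an unsold fingerprint is withheld only from the buyer. We call this arrangement *escrow*. The platform can see how the purchased data differ from the whole stream, and it can price later fingerprints so as to repair the difference. In this paper we determine what this ability is worth, under the assumptions of Section III. There are three contributions.

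First, we define a quality score and a price proportional to it. The quotes that workers would accept add up to no more than the quotes they would refuse, plus a controlled remainder. Each refused quote is below a true cost. Payments are thus governed by true costs, however these depend on the data.

Second, we design a purchase rule under which the scaled sum of purchased losses equals a target sum plus nearly Gaussian noise of *constant* variance. The sampling error does not accumulate. It serves as the perturbation that an online learner needs in any case.

Third, we determine the tradeoff between budget and accuracy. Consider a map with $K\le T/\ln T$ entries and Lipschitz losses. For any costs $c_1,\dots,c_T$, taken in the worst order, the minimax regret is

$$
\sqrt{KT}+\sum_{t=1}^T\min\Big\{1,\frac{Kc_t}{B}\Big\} \tag{1}
$$

within a factor $O(\ln^3T)$ (Theorems 4 and 5). The upper bound holds for private costs and the lower bound for public costs, so private information costs at most logarithmic factors. With unit costs and $20\sqrt{K/T}\le\epsilon<1/65$, average regret $\epsilon$ takes budget $K/\epsilon$ up to logarithms. Without escrow it takes at least order $K/\epsilon^2$.

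Section II reviews earlier work and Section III gives the model. Sections IV and V construct the score and the mechanism. Section VI treats the two budget scenarios of [1], Section VII considers unstructured losses, and Section VIII concludes.

## II. Related Work

*Data Pricing With Private Costs:* Roth and Schoenebeck [3] use random prices and importance weights to handle correlation between costs and data. Chen and Zheng [4] remove the need for a prior in mean estimation. Abernethy *et al.* [2] treat online convex learning and prove upper and lower bounds of order $T/\sqrt B$. They mention a trusted party that receives both data and costs, but it only enforces the learner's price menu. Recent work studies cost-aware active learning [5] and procurement auctions for data of unknown quality [6]. We know of no earlier regret analysis of pricing that exploits the history of unsold data.

*Online Learning With Few Switches:* A learner that sees every loss and changes its decision $S\le\sqrt T$ times in expectation can achieve regret of order $T/S$, and this is optimal [7]–[10]. That rate is the origin of ours, and our lower bound adapts the block construction of this literature. Those learners train on all the data and switch at a known price. Here each update must be bought from a worker with an unknown cost, and it consists only of that worker's fingerprint.

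*Discrepancy and Data Selection:* Liu, Sah, and Sawhney [11] construct lattice walks that preserve the Gaussian law; see also [12], [13]. Lemma 2 is a one-sided variant of their idea, suited to rare purchases. Balancing walks are used for thinning in [14]. Selected subsets are known to beat random ones when the selector knows the target [15] or the whole data set [16]. Our use of the walk differs in that its exact stationary law drives an online learner. The analysis of our prices borrows the quadratic drift method of queueing control [17].

## III. System Model

Table I lists the main notation. Throughout, $T\ge3$, $L=\ln T$, $B>0$, $[x]_+=\max\{x,0\}$, and TV denotes total variation distance.

**TABLE I. Notation**

| Section | Symbol | Meaning |
|---|---|---|
| III | $\ell_t,\ c_t,\ h_t$ | Loss, cost, buyer's hypothesis |
| | $\phi,\ v_t,\ W$ | Feature map, loss vector, width |
| IV | $R,\ \sigma$ | Regret scale, noise scale |
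| | $a_t,\ s_t$ | Admission indicator, quality score |
| V | $p_t,\ M$ | Quote, price cap |
| | $Q_t,\ X_t$ | Backlog, total of refused quotes |
| | $\delta_t,\ Y_t$ | Sale indicator, sampling error |

*MCS System Model:* The buyer chooses from a finite set $\mathcal H$ of hypotheses. Worker $t$ has a cost $c_t\ge0$ and a fingerprint, which determines a loss $\ell_t:\mathcal H\to[0,1]$. The *input* $(\ell_t,c_t)_{t\le T}$ is arbitrary but fixed in advance. The platform and the buyer may share a random seed. Round $t$ runs as follows.

1. The buyer uses a hypothesis $h_t$.
2. The worker deposits the fingerprint and a sealed cost report.
3. The platform reads the fingerprint, and either offers a price or makes no offer.
4. The report is opened. If there is an offer of at least the reported cost, the worker is paid the offer, and the buyer receives the fingerprint and sees the price. Otherwise the buyer receives nothing.

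Each worker appears once and cannot alter the fingerprint. Since the offer is fixed before the report is opened, reporting $c_t$ is a dominant strategy. The platform may use past fingerprints and reports when it sets later offers. Its choice of purchases can thus depend on unsold data, and we claim no privacy for those data beyond their not being delivered.

*Online Learning Model:* As in [1], [2], regret is measured on all fingerprints, sold or not:

$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^T\ell_t(h_t)-\min_{h\in\mathcal H}\sum_{t=1}^T\ell_t(h).
$$

We say that the losses have *width* $W\ge1$ if there is a known map $\phi:\mathcal H\to\mathbb R^D$ such that

$$
\ell_t(h)=\beta_t+\langle v_t,\phi(h)\rangle,\qquad \|v_t\|_2\le1,\qquad \mathbb E\max_h\langle Z,\phi(h)\rangle\le W, \tag{2}
$$

where $\beta_t\in\mathbb R$ and $Z$ is a standard Gaussian vector. Our main bound depends on neither $D$ nor $|\mathcal H|$. For example, take the losses $\frac14(\langle x,h\rangle-y)^2$ with $x,h$ in the unit ball of $\mathbb R^d$ and $|y|\le1$. With $\phi(h)=(hh^{\top},h)$ they have width $3\sqrt d$.

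*Fingerprinting Localization Model:* A radio map has $K$ entries, one for each pair of a reference point and an access point. RSS values are normalized and quantized arbitrarily finely, so $\mathcal H=\{0,1/m,\dots,1\}^K$. Fingerprint $t$ concerns one entry $k_t$, and

$$
\ell_t(h)=f_t(h_{k_t}),\qquad f_t:[0,1]\to[0,1]\text{ is 1-Lipschitz}.
$$

After scaling, this covers the absolute error, the squared error, and the absolute value of the localization error in [1, Eq. (9)], which is not convex. The claimed locations need not be correct.

These losses have width $K$. To see this, put $\phi(h)_{k,i}=m^{-1/2}\mathbf 1\{h_k\ge i/m\}$ for $1\le i\le m$. Let $v_t$ have coordinates $\sqrt m\,[f_t(i/m)-f_t((i-1)/m)]$ at the positions $(k_t,i)$, and zero elsewhere. Then $\|v_t\|_2\le1$, and $\beta_t=f_t(0)$. Also, $\langle Z,\phi(h)\rangle$ is a sum of $K$ independent Brownian motions evaluated at $h_1,\dots,h_K$. Its expected maximum is at most $K\sqrt{2/\pi}$.

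## IV. Quality Evaluation of Fingerprints

This section and the next concern one *epoch*, a run of $n\le T$ rounds renumbered from 1. Assume (2), fix $R\ge\sqrt{WT}$, and put $\sigma=R/W$.

### A. Perturbed Leaders

For $\theta\in\mathbb R^D$, let $\hat h(\theta)$ minimize $\langle\theta,\phi(h)\rangle$, with ties broken in a fixed order. Define

$$
\bar\phi(\theta)=\mathbb E\,\phi\big(\hat h(\theta+\sigma Z)\big).
$$

The platform is assumed to evaluate this expectation exactly; we make no claim about running time. The following bound is standard [7], [18].

**Lemma 1:** Let $g_t\in\{0,v_t,-v_t\}$ and $U_t=\sum_{i\le t}g_i$. Then, for every $h$,

$$
\sum_{t=1}^n\langle g_t,\bar\phi(U_{t-1})-\phi(h)\rangle\le\sigma W+\frac{T}{2\sigma}\le\frac32R .
$$

*Proof:* Let $\Psi(\theta)=\mathbb E\min_h\langle\theta+\sigma Z,\phi(h)\rangle$. Using the minimizer for $U_t$ as a candidate for $U_{t-1}$ gives $\Psi(U_{t-1})\le\Psi(U_t)-\langle g_t,\bar\phi(U_t)\rangle$. Hence

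$$
\sum_t\langle g_t,\bar\phi(U_t)\rangle\le\Psi(U_n)-\Psi(0)\le\langle U_n,\phi(h)\rangle+\sigma W.
$$

The laws of $U_{t-1}+\sigma Z$ and $U_t+\sigma Z$ are within TV distance $1/(2\sigma)$. The function $\langle g_t,\phi(\cdot)\rangle$ takes values in an interval of length 1. Replacing $\bar\phi(U_t)$ by $\bar\phi(U_{t-1})$ therefore adds at most $1/(2\sigma)$ per round. ∎

### B. The Quality Score

The platform will *admit* some fingerprints, writing $a_t=1$ for these and $a_t=0$ for the others. Only a small share of the admitted fingerprints will be bought. The platform maintains

$$
\theta_t=\sum_{i\le t}a_iv_i,\qquad \rho_t=\sum_{i\le t}(1-2a_i)v_i .
$$

The first vector defines a learner trained on the admitted data. The second defines a rival, trained on the unadmitted data minus the admitted data. The *quality* of fingerprint $t$ is

$$
s_t=\langle v_t,\bar\phi(\theta_{t-1})-\bar\phi(\rho_{t-1})\rangle\in[-1,1]. \tag{3}
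$$

It is large when the rival explains the fingerprint better than the learner does. This indicates a kind of data that has been admitted too rarely. The next theorem reduces the effect of selection bias to a single number.

**Theorem 1:** For every sequence $a_t\in\{0,1\}$ and every $h$,

$$
\sum_{t=1}^n\langle v_t,\bar\phi(\theta_{t-1})-\phi(h)\rangle\le\frac92R+\sum_{t=1}^n(1-2a_t)s_t .
$$

*Proof:* Term $t$ on the left equals

$$
2\langle a_tv_t,\bar\phi(\theta_{t-1})-\phi(h)\rangle+\langle(1-2a_t)v_t,\bar\phi(\rho_{t-1})-\phi(h)\rangle+(1-2a_t)s_t .
$$

Apply Lemma 1 with $g_t=a_tv_t$ and with $g_t=(1-2a_t)v_t$. ∎

## V. Quality-Aware Online Pricing Mechanism Design

### A. Quotes

Fix $M>0$ and let $Q_0=X_0=0$. The quote is the quality multiplied by a backlog, and a worker is admitted if the quote covers the cost:

$$
p_t=\frac{M}{2R}\,Q_{t-1}s_t,\qquad a_t=\mathbf 1\{c_t\le p_t\}, \tag{4}
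$$

$$
Q_t=[Q_{t-1}+(1-2a_t)s_t]_+,\qquad X_t=X_{t-1}+(1-a_t)[p_t]_+ . \tag{5}
$$

The epoch *closes* after the first round with $X_t>MR/2$. If there is no such round, it ends when the workers run out.

**Theorem 2:** In an epoch of length $n$, the following hold.

(a) $|p_t|<M$ for all $t$, and $\sum_ta_tp_t\le2MR$.

(b) $\sum_t\langle v_t,\bar\phi(\theta_{t-1})-\phi(h)\rangle\le\frac{15}2R$ for every $h$.

(c) If the epoch closes, then $\sum_t\min\{1,c_t/M\}>R/2$.

*Proof:* Squaring (5) gives

$$
\frac M{4R}(Q_t^2-Q_{t-1}^2)\le(1-a_t)p_t-a_tp_t+\frac M{4R}.
$$

Summing and using $T\le R^2$, we obtain

$$
\frac M{4R}Q_t^2+\sum_{i\le t}a_ip_i\le X_t+\frac{MR}4 . \tag{6}
$$

Admitted quotes are nonnegative. For $t<n$ we have $X_t\le MR/2$, so (6) gives $Q_t\le\sqrt3R$. Thus $|p_t|\le\sqrt3M/2$ for all $t\le n$. Since $R\ge1$, it follows that $X_n\le MR/2+M\le3MR/2$, and (6) proves (a).

By (5), $\sum_t(1-2a_t)s_t\le Q_n\le\sqrt3R+1\le3R$. Theorem 1 now gives (b).

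If $a_t=0$, then $[p_t]_+\le\min\{c_t,M\}$. Hence $X_n\le\sum_t\min\{c_t,M\}$, which gives (c). ∎

### B. Purchases

We would like to buy about one in $w$ admitted fingerprints, so that each purchase stands for $w$ of them. Independent sampling would add variance in every round. The next lemma shows that rare long steps can shift a Gaussian without spreading it.

Let $\gamma$ be the standard normal density. For $0<u\le b\le2$, put $\Delta(x)=\gamma(x)-\gamma(x-u)$ and

$$
F(x)=\begin{cases}\ \ \ \sum_{k\ge0}\Delta(x-kb),&x\le0,\\ -\sum_{k\ge1}\Delta(x+kb),&x>0,\end{cases}
\qquad q_{u,b}(x)=\frac{F(x)}{\gamma(x)} .
$$

**Lemma 2:** We have $0\le q_{u,b}\le1$. Let $\zeta$ be standard normal, and given $\zeta$ let $\delta$ be Bernoulli with mean $q_{u,b}(\zeta)$. Then $\zeta+b\delta-u$ is within TV distance $3e^{-2\pi^2/b^2}$ of a standard normal.

*Proof:* Let $x\le0$. Since $\gamma$ increases on $(-\infty,0]$, each term of $F(x)$ satisfies

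$$
0\le\gamma(x-kb)-\gamma(x-kb-u)\le\gamma(x-kb)-\gamma(x-(k+1)b).
$$

Let $x>0$. Since $\gamma$ decreases on $[0,\infty)$, each term satisfies

$$
0\le\gamma(x+kb-u)-\gamma(x+kb)\le\gamma(x+(k-1)b)-\gamma(x+kb).
$$

In both cases the upper bounds telescope to $\gamma(x)$, so $0\le q_{u,b}\le1$.

The density of $\zeta+b\delta$ is $\gamma(x)-F(x)+F(x-b)$. From the definition of $F$,

$$
F(x)-F(x-b)=\Delta(x)-\mathbf 1\{0<x\le b\}\sum_{k\in\mathbb Z}\Delta(x+kb).
$$

The density therefore equals $\gamma(x-u)$ outside $(0,b]$, and differs from it by $\sum_k\Delta(x+kb)$ on that interval. Put $r=e^{-2\pi^2/b^2}\le1/3$. Poisson summation gives

$$
\sum_{k\in\mathbb Z}\gamma(x+kb)=\frac1b\Big(1+2\sum_{j\ge1}r^{j^2}\cos\frac{2\pi jx}b\Big).
$$

Hence $|\sum_k\Delta(x+kb)|\le\frac4b\cdot\frac r{1-r}$, and the TV distance is at most $2r/(1-r)\le3r$. ∎

Now assume $T\ge WL$, so that $w=\sigma/\sqrt L\ge1$. Draw a standard Gaussian vector $(Z,Z')\in\mathbb R^{D}\times\mathbb R$ and give $Z$ to the buyer. If $\mathcal S$ is the set of fingerprints bought so far in the epoch, the buyer uses

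$$
h_t=\arg\min_h\Big\{\sum_{i\in\mathcal S}\ell_i(h)+\sqrt L\,\langle Z,\phi(h)\rangle\Big\}, \tag{7}
$$

with ties broken as in $\hat h$. This rule involves no weights, scores, or arrival times.

The platform balances money together with data. It sets $\tilde v_t=(v_t,p_t/M)$, which has norm at most $\sqrt2$, and starts from $Y_0=(Z,Z')$. If $p_t<0$ or $\tilde v_t=0$, it makes no offer. Otherwise it offers $p_t$ with probability

$$
q_{u,b}\big(\langle Y_{t-1},\tilde v_t\rangle/\|\tilde v_t\|\big),\qquad u=\|\tilde v_t\|/\sigma,\quad b=wu, \tag{8}
$$

using fresh randomness. Note that $u\le b\le\sqrt{2/L}$. Let $\delta_t$ indicate a sale, which occurs exactly when an offer is made and $a_t=1$. After opening the report, the platform sets

$$
Y_t=Y_{t-1}+(w\delta_t-a_t)\,\tilde v_t/\sigma . \tag{9}
$$

**Theorem 3:** Assume (2) and $T\ge WL$. In one epoch, $\mathbb E\sum_t[\ell_t(h_t)-\ell_t(h)]\le8R$ for every $h$. With probability at least $1-2T^{-2}$, the payments total at most $6MWL$.

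*Proof:* The quantities in (3)–(5), and the length $n$, depend only on the input. They do not depend on $(Z,Z')$ or on which offers are made. Thus $(Y_t)$ is a Markov chain whose transition kernels are determined by the input.

If $a_t=0$ or $\tilde v_t=0$, kernel $t$ is the identity. Otherwise it fixes the component orthogonal to $\tilde v_t$, and acts as in Lemma 2 on the component along $\tilde v_t$. These components are independent under the standard Gaussian law. The kernel therefore moves that law by at most $3e^{-\pi^2L}\le T^{-8}$ in TV distance. Kernels do not increase TV distance, so every $Y_t$ is within $T^{-7}$ of a standard Gaussian.

Write $Y_t=(Y_t^\circ,Y_t')\in\mathbb R^D\times\mathbb R$. The first $D$ coordinates of (9) give

$$
w\sum_{i\le t}\delta_iv_i+\sigma Z=\theta_t+\sigma Y_t^\circ .
$$

Multiplying the objective in (7) by $w$ shows that $h_t=\hat h(\theta_{t-1}+\sigma Y_{t-1}^\circ)$. Consequently,

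$$
\mathbb E\,\ell_t(h_t)\le\beta_t+\langle v_t,\bar\phi(\theta_{t-1})\rangle+T^{-7}.
$$

By Theorem 2(b), the regret against $h$ is at most $\frac{15}2R+T^{-6}\le8R$.

The last coordinate of (9) gives

$$
\sum_t\delta_tp_t=\frac1w\sum_ta_tp_t+M\sqrt L\,(Y_n'-Z').
$$

By Theorem 2(a), the first term is at most $2MW\sqrt L$. A standard normal exceeds $2\sqrt L$ with probability at most $T^{-2}/2$. So $Y_n'-Z'\le4\sqrt L$ except with probability $T^{-2}+T^{-7}$. In that case the payments are at most $2MW\sqrt L+4ML\le6MWL$. ∎

## VI. Data Pricing With Budget Constraints

### A. Regret Minimization With Fixed Budget

*1) Mechanism:* The right value of $R$ depends on the unknown costs, so we double $R$ whenever an epoch closes. All quotes are below $M$, so a sale at price exactly $M$ can tell the buyer to restart.

---

**Algorithm 1:** Escrow Pricing Mechanism.

**Require:** $T$, $B$, $\phi$, $W$.

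1. Set $M=B/(28WL^2)$. Draw $(Z,Z')$ once and give $Z$ to the buyer.
2. The buyer follows (7), and empties $\mathcal S$ after every sale at price $M$.
3. For $j=0,1,\dots$, until the workers run out:
   - Set $R=R_j=2^j\sqrt{WT}$. Reset $\theta,\rho,Q,X$ to zero and $Y$ to $(Z,Z')$.
   - Run (3)–(5), (8), and (9) until the epoch closes.
   - Offer $M$ to each arriving worker until one sells.
4. Throughout, withhold any offer that exceeds the remaining budget. The platform updates its variables as if the offer had been made.

---

*2) Regret Analysis:*

**Theorem 4:** Suppose that the losses have width $W$ and $T\ge W\ln T$. Algorithm 1 is truthful and never spends more than $B$. On every input,

$$
\mathrm{Reg}\le10\sqrt{WT}+35\sum_{t=1}^T\min\Big\{1,\frac{28\,Wc_t\ln^2T}{B}\Big\}.
$$

*Proof:* Each offer is chosen before the report is opened, and step 4 enforces the budget. Let $\Gamma=\sum_t\min\{1,c_t/M\}$, which is the sum in the statement. Let $\Gamma_j$ be its part from epoch $j$.

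We first ignore step 4. The epoch boundaries depend only on the input, so Theorem 3 applies to each epoch. We will not need the epochs to be independent.

If epoch $j$ closes, Theorem 2(c) gives $R_{j+1}=2R_j<4\Gamma_j$. The epochs therefore contribute regret at most $8\sum_jR_j\le8\sqrt{WT}+32\Gamma$.

Each round between epochs contributes at most 1. A worker who refuses $M$ adds 1 to $\Gamma$, so there are at most $\Gamma$ refusals. Each closed epoch has $\Gamma_j>1/2$, so there are at most $2\Gamma$ sales at price $M$. The total regret is at most $8\sqrt{WT}+35\Gamma$.

If epoch $j$ closes, then $T\ge\Gamma_j>2^{j-1}\sqrt T$. Hence there are at most $3+\frac12\log_2T\le4L$ epochs, and at most $T$ of them are nonempty. By Theorem 3 and a union bound, with probability at least $1-2/T$ the total payment is at most

$$
4L\,(6MWL+M)\le28MWL^2=B.
$$

On this event, step 4 blocks no sale and the buyer's hypotheses are unchanged. Restoring step 4 thus adds at most $T\cdot2/T\le2\sqrt{WT}$ to the regret. ∎

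*3) Lower Bound:* We compare Algorithm 1 with a larger class of mechanisms. An *informed* mechanism knows all costs in advance, pays only $c_t$ for a sale, and needs to meet the budget only in expectation on each input. It may attach any message to a sale. Its buyer knows the round number and may use any learning rule.

**Theorem 5:** Consider a radio map with $K\le T$ entries, and any costs $c_1\ge\dots\ge c_T\ge0$. For every informed mechanism there are losses such that

$$
\mathrm{Reg}\ge\max\Big\{\frac{\sqrt{KT}}4,\ \frac1{65}\max_{n\le T}\,n\min\Big\{1,\frac{Kc_n}B\Big\}\Big\}.
$$

*Proof:* Give each entry $J$ blocks of $\lambda$ consecutive rounds, using the first $KJ\lambda$ rounds in all. Later rounds have zero loss. Each block has an independent uniform sign $\xi$, and all its rounds have loss $\frac12+\xi(h_k-\frac12)$, where $k$ is its entry. This is the absolute error for a reading of 0 or 1.

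By the sharp Khintchine inequality [19], a sum of $J$ uniform signs has expected absolute value at least $\sqrt{J/2}$. So the best fixed map has expected loss at most

$$
\tfrac12KJ\lambda-\tfrac12K\lambda\sqrt{J/2}. \tag{10}
$$

First take $\lambda=1$ and $J=\lfloor T/K\rfloor\ge T/(2K)$. Each hypothesis is independent of the current sign, so the buyer's expected loss is $KJ/2$. By (10), the expected regret is at least $\sqrt{KT}/4$.

Next fix $n$ with $c_n>0$. Put $S=B/c_n$ and $J=\lceil32S^2/K^2\rceil$, so that

$$
\min\{1,K/S\}\le\sqrt{33/J}. \tag{11}
$$

If $KJ>n$, then $n\min\{1,K/S\}\le\sqrt{33KT}$, and the first bound already gives the claim for this $n$. Otherwise take $\lambda=\lfloor n/(KJ)\rfloor\ge n/(2KJ)$. Every worker in a block costs at least $c_n$, so the expected number of sales in blocks is at most $S$.

For a round $t$ in a block, let $h_t^\circ$ be the hypothesis the buyer would use had there been no sale since the block began. It is independent of the block's sign $\xi$. It equals $h_t$ unless the block contains a sale. Thus

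$$
\big|\mathbb E[\xi(h_{t,k}-\tfrac12)]\big|=\big|\mathbb E[\xi(h_{t,k}-h^\circ_{t,k})]\big|\le\Pr(\text{the block contains a sale}).
$$

The buyer's expected loss is therefore at least $\frac12KJ\lambda-\lambda S$. Our choice of $J$ gives $S\le\frac14K\sqrt{J/2}$. By (10) and (11), the expected regret is at least

$$
\frac{K\lambda}4\sqrt{\frac J2}\ge\frac n{8\sqrt{2J}}\ge\frac n{65}\min\Big\{1,\frac KS\Big\}.
$$

In each construction, some choice of signs attains the expected value. ∎

Any nonnegative numbers $y_n$ satisfy $\sum_{n\le T}y_n\le(1+L)\max_nny_n$. Theorem 5 and Theorem 4 with $W=K$ therefore establish (1) within a factor $O(L^3)$. For equal costs the factor is $O(L^2)$.

### B. Budget Minimization for a Given Quality Level

**Corollary 1:** Suppose that the losses have width $W$ and $T\ge WL$.

(a) If the average cost is at most $\bar c$ and $\epsilon\ge20\sqrt{W/T}$, the budget $B=1960\,W\bar cL^2/\epsilon$ gives $\mathrm{Reg}\le\epsilon T$.

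(b) For a radio map with $K\le T$, all costs equal to $\bar c$, and $\epsilon<1/65$, any informed mechanism that guarantees $\mathrm{Reg}\le\epsilon T$ needs $B\ge K\bar c/(65\epsilon)$.

(c) Let the pairs $(\ell_t,c_t)$ be i.i.d., with any dependence between loss and cost, and let $\mathcal L(h)=\mathbb E\,\ell_1(h)$. For a uniformly random round $\tau$, Algorithm 1 satisfies

$$
\mathbb E\,\mathcal L(h_\tau)-\min_h\mathcal L(h)\le10\sqrt{W/T}+35\,\mathbb E\min\{1,28Wc_1L^2/B\}.
$$

*Proof:* Parts (a) and (b) follow by substitution in Theorems 4 and 5. Part (c) is the usual online-to-batch conversion. Since $h_t$ is independent of $\ell_t$, we have $\mathbb E\,\ell_t(h_t)=\mathbb E\,\mathcal L(h_t)$. Now average Theorem 4 over the input. ∎

To confirm that the gain comes from escrow, we adapt the standard lower bound of [2], [20] to radio maps. A mechanism *without escrow* posts a price as a function of the unseen fingerprint. It learns only whether a sale occurred and what was sold.

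**Proposition 1:** Let all costs be 1, let $K$ divide $T$, and let $B\ge K$. Every mechanism without escrow whose expected payment is at most $B$ has $\mathrm{Reg}\ge\frac T{23}\sqrt{K/B}$ on some radio-map input.

*Proof:* Put $\eta=\sqrt{K/(128B)}\le1/4$ and draw uniform signs $\xi_1,\dots,\xi_K$. Cycle through the entries, using the absolute error. Readings at entry $k$ are independent bits with mean $\frac12+\xi_k\eta$. Relative to $h^*_k=(1+\xi_k)/2$, the expected excess loss of $h$ at that entry is $2\eta|h_k-h_k^*|$.

Call a round *open* if some reading is offered at least 1. Other rounds reveal nothing. An open round gives a sale with probability at least $1/4$, so the expected number of open rounds is at most $4B$.

Compare the laws of the transcript before and after flipping $\xi_k$. Each open round at entry $k$ contributes Kullback–Leibler divergence at most $16\eta^2$, and other rounds contribute none. By the chain rule and the inequalities of Pinsker and Jensen, the TV distance averaged over $\xi$ and $k$ is at most $\sqrt{32\eta^2B/K}=1/2$. Hence $\mathbb E|h_{t,k_t}-h^*_{k_t}|$ averages at least $1/4$ over the rounds. The regret is at least $\eta T/2$. ∎

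## VII. Losses Without a Width Bound

The quotes of Section V-A do not need (2). If a sale may carry a model update, they handle arbitrary bounded losses. The next result assumes a known bound on the total cost and meets the budget only in expectation.

**Theorem 6:** Let the losses $\ell_t:\mathcal H\to[0,1]$ be arbitrary, and put $W=\max\{1,\ln|\mathcal H|\}$. Suppose that the platform knows a positive bound $C\ge\sum_tc_t$ and may attach a hypothesis to each sale. There is a truthful mechanism with expected payment at most $B$ and

$$
\mathrm{Reg}\le8\max\{\sqrt{WT},\ 2WC/B\}.
$$

*Proof:* Let $R$ be the maximum in the statement, $\sigma=R/W$, and $M=2C/R$. Take $v_t=\ell_t\in\mathbb R^{\mathcal H}$, and let $\phi(h)$ be the unit vector at $h$. Redefine $\bar\phi(\theta)$ as the probability vector proportional to $e^{-\theta_h/\sigma}$.

For losses whose range has length at most 1, exponential weights has regret at most $\sigma\ln|\mathcal H|+T/(8\sigma)$ [21, Thm. 2.2]. So the conclusion of Lemma 1 holds. Theorems 1 and 2 use only that conclusion and $|s_t|\le1$, so they hold too. Since $X_t\le C=MR/2$, the epoch never closes, and (6) gives $\sum_ta_tp_t\le3C/2$.

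Draw $h_1$ uniformly from the shared seed. Given $h_t$, the platform draws $h'$ from a maximal coupling of $\bar\phi(\theta_{t-1})$ and $\bar\phi(\theta_{t-1}+\ell_t)$, as in lazy learning [8], [10]. It offers $p_t$ exactly when $h'\ne h_t$ and $p_t\ge0$. After a sale, the buyer adopts $h'$. By induction $h_t$ has law $\bar\phi(\theta_{t-1})$, and Theorem 2(b) bounds the regret.

The second distribution in the coupling is pointwise at least $e^{-1/\sigma}$ times the first, so $\Pr(h'\ne h_t)\le1/\sigma$. The expected payment is at most $3C/(2\sigma)\le B$. ∎

Theorem 5, with $m=1$ and equal costs $C/T$, gives a matching lower bound. In this setting the minimax regret is thus $\Theta(\min\{T,\sqrt{WT}+WC/B\})$ for $|\mathcal H|\ge2$, with no logarithmic gap.

For a buyer who only fits the purchased data, however, the width in Theorem 4 cannot be replaced by $\ln|\mathcal H|$.

**Proposition 2:** Let all costs be 1, let the budget be a positive integer $B$ that is never exceeded, and let $|\mathcal H|\ge100BL$. Suppose that the buyer always minimizes $G(h)+\sum_{i\in\mathcal S}\ell_i(h)$, breaking ties in a fixed order. Here $\mathcal S$ is any set of purchased fingerprints, and $G$ is a random function drawn once, independently of the input. Then some losses in $[0,1]$ force $\mathrm{Reg}\ge T/(16\sqrt B)$.

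*Proof:* Choose $h^*$ uniformly and give it constant loss $\frac12-\eta$, where $\eta=1/(4\sqrt B)$. Let all other losses be independent fair bits. Order $\mathcal H$ by $G$, breaking ties as the buyer does. With probability at least $1/2$, at least $49BL$ hypotheses precede $h^*$. Condition on such $G$ and $h^*$.

Fix a set $\mathcal S$ of $k$ rounds, where $1\le k\le B$. By the Paley–Zygmund inequality, a sum of $k$ uniform signs is below $-\sqrt k/2$ with probability at least $3/32$. Since $2k\eta\le\sqrt k/2$, each predecessor independently has smaller loss than $h^*$ on $\mathcal S$ with at least this probability.

The probability that some such $\mathcal S$ has no better predecessor is at most $T^Be^{-(3/32)49BL}\le1/2$. The empty set does not select $h^*$ either. So with overall probability at least $1/4$, the buyer never uses $h^*$. Each round with $h_t\ne h^*$ has conditional expected excess loss $\eta$, and the regret is at least $\eta T/4$. ∎

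## VIII. Conclusion

We have determined, up to logarithmic factors, the accuracy that a budget can buy for a radio map when the platform may inspect fingerprints before they are sold. For inputs fixed in advance, the budget term in the regret falls as $1/B$ rather than $1/\sqrt B$. Private costs lose only logarithmic factors, and the buyer needs only the purchased fingerprints, a random regularizer, and an occasional restart. It remains open whether the logarithmic factors in Theorem 4 can be removed. We also do not know whether the rate survives when the platform learns about costs only through offers actually made, or when workers can falsify fingerprints.
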